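# On the Selection of Local Minima by Perturbed Asynchronous Stochastic Gradient Descent: An Eyring–Kramers Law for General Delay Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

Perturbed asynchronous stochastic gradient descent is known to reach second order stationary points. We determine how long it then stays near a local minimum, and how it divides its time among all the local minima. For a generic smooth periodic objective and a delay schedule fixed in advance, the classical Eyring–Kramers escape rate is multiplied by an explicit factor $e^{\Psi}$. When no worker is idle, $\Psi$ is a sum over the workers: each contributes the quadratic variation of the gradient along the uphill path, sampled at its own reading times and divided by the noise variance. This factor need not tend to one as the learning rate $\eta$ tends to zero. Two workers, or delays that never exceed one, can already change the limiting distribution over the minima. With a small multiple of $1/\eta$ workers, the algorithm can concentrate on a strictly suboptimal minimum. The formulas are exact up to a factor $1+o(1)$ for up to $\eta^{-1/2}$ workers, apart from logarithms.

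**Keywords:** non-convex optimization, asynchronous algorithms, metastability, Eyring–Kramers law, stochastic gradient descent

## 1. Introduction

In asynchronous stochastic gradient descent (ASGD), a master machine applies each gradient when it arrives, although it was computed at an older iterate. Much of the theory says that this is nearly free. In convex problems the asymptotic distribution of the error is that of sequential SGD (Chaturapruek et al., 2015). In non-convex problems the leading term of the first order rate is unchanged (Lian et al., 2015), and the remaining term can be bounded using only the number of workers (Mishchenko et al., 2022; Koloskova et al., 2022).

Wang, Shen and Zhao (2019) carried this program to second order stationary points. They added a Gaussian perturbation to ASGD and estimated how a delay bound $T$ slows the escape from a strict saddle point. Their slowdown factor is exponential in $\eta T$, so it disappears as $\eta\to0$ with $T$ fixed.

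When the local minima differ in quality, stationarity does not say whether asynchronous and sequential training produce the same model. This leaves two questions.

1) How do the delays affect the time needed to leave a local minimum?

2) Which local minimum does the algorithm prefer in the long run?

We answer both by explicit formulas. A delay changes the height of a barrier by an amount that can be of order $\eta$. The temperature of the algorithm is also of order $\eta$, so the effect can survive in the limit.

### 1.1 Our Contribution

- We prove an Eyring–Kramers law for perturbed ASGD (Theorem 1). It includes the prefactor and the distribution of the escape time. It allows stragglers, idle workers, discarded gradients and very long delays.
- For periodic schedules we compute the long-run weight of every local minimum of a generic landscape (Theorem 2).
- We identify what matters in a schedule (Proposition 3). A constant delay is invisible up to the scale $\eta^{-1/2}$, apart from logarithms. One slow worker is visible, and so is a mean delay that varies in time.
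- We show that asynchrony can change the selected minimum (Corollary 11). In the examples it favors the well with the gentler wall, whatever the Hessians at the minima are.

### 1.2 Related Works

Second order guarantees for asynchronous methods are given by Wang et al. (2019) and Bornstein et al. (2022). Chen et al. (2016) and Kungurtsev et al. (2020) bound the error of Langevin samplers with stale gradients. An et al. (2018) derive modified equations for ASGD. Giladi et al. (2020) show that delay changes which minima are linearly stable. Our effect occurs at learning rates far below the stability threshold.

For sequential SGD, Azizian et al. (2024, 2025) obtain the long-run distribution and the global convergence time on the exponential scale. For stochastic delay equations, Lipshutz (2018) bounds exit times on that scale by variational problems. Approximate theories of escape with delay appear in physics (Dykman and Schwartz, 2012; Loos and Klapp, 2017), and Podgaetsky et al. (2026) study delays that destabilize the well. We know of no earlier sharp escape rate or long-run law for an asynchronous schedule.

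Several ideas below are borrowed. A rate of the form "Kramers rate times the exponential of a first order correction along a time-shifted optimal path" was derived for periodically forced systems by Smelyanskiy et al. (1999). Our auxiliary process is a filtered version of the virtual iterate of Mania et al. (2017). Comparison with a diffusion by Girsanov's theorem is standard (Raginsky et al., 2017). The work here is to keep that comparison sharp on exponentially rare events.

### 1.3 Structure of This Paper

Section 2 states the results, and Section 3 lists the known facts that we use. Section 4 proves the theorems from several estimates whose proofs are in the Appendix. Section 5 treats concrete schedules. Section 6 discusses consequences and limitations, and Section 7 concludes.

## 2. Main Results

We minimize a periodic function $f$, regarded as a function on a flat torus $\mathbb T^d$. Norms and distances are written $|\cdot|$.

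> **Algorithm 1: Perturbed Asynchronous SGD**
>
> **Input:** initial point $x_0$, learning rate $\eta$, perturbation level $\sigma$.
>
> **Master:** at step $k$, receive $\nabla f(x_{k-\tau_k})+\xi_k$, draw an independent $\zeta_k\sim N(0,I)$, and set
> $$x_{k+1}=x_k-\eta\big(\nabla f(x_{k-\tau_k})+\xi_k+\sigma\zeta_k\big).$$
> **Workers:** read the current iterate, compute a stochastic gradient, and send it to the master.

A master that collects $M$ gradients per update, as in Wang et al. (2019), is covered by splitting each update into $M$ steps. The *temperature* is $\varepsilon=\eta\sigma^2/2$.

Call a critical point $b$ of index one a *pass* if two different components of $\{f<f(b)\}$ meet at $b$.

**Assumption 1.** The function $f$ is smooth, has nondegenerate critical points, and has at least two local minima. No critical point of index one shares its value with another critical point. Both gradient flow lines descending from each pass converge to local minima.

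**Assumption 2.** The sampling error $\xi_k$ has conditional mean zero given the past, and $|\xi_k|\le\nu$.

**Assumption 3.** The delays $\tau_k\in\{0,\dots,k\}$ are deterministic, and $T=\sup_k\tau_k\le1/(\eta\varepsilon)$.

We scale $f$ so that $\|\nabla^2f\|\le1/4$, and for convenience take $1/\eta$ to be an integer. Define the *concurrency*
$$W=\max_n\#\{k:\ k-\tau_k\le n\le k\}.$$
It is at most the number of workers, and at most $T+1$. Put
$$\theta=\eta W+\frac\nu\sigma+\varepsilon,\qquad \vartheta=\theta\log\frac1\theta,\qquad \delta=\vartheta\sqrt{\frac{\log(1/\varepsilon)}\varepsilon}+\frac{\vartheta^2}\varepsilon .$$
For positive quantities, $u\approx u'$ means $|\log(u/u')|\le C\delta+o(1)$. Every $o(1)$ tends to zero with $\varepsilon$, uniformly in the other parameters of the algorithm.

As the level rises, components of the sublevel set are born at minima and merge at passes. So the passes are the edges of a spanning tree on the local minima. For a directed edge $e=(a,b,a')$, let $\bar e$ be its reverse. Let $\varphi$ be the uphill flow line from $a$ to $b$:
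$$\varphi'=\nabla f(\varphi),\qquad \varphi(-\infty)=a,\qquad\varphi(\infty)=b,\qquad f(\varphi(0))=\tfrac12(f(a)+f(b)).$$
Set $g_e=\nabla f(\varphi)$. If $-\lambda_b$ is the negative eigenvalue of $\nabla^2f(b)$, the classical Eyring–Kramers rate is
$$\kappa_e=\frac{\lambda_b}{2\pi}\sqrt{\frac{\det\nabla^2f(a)}{|\det\nabla^2f(b)|}}\;e^{-(f(b)-f(a))/\varepsilon}.$$
Step $k$ occupies the time interval $(k\eta,(k+1)\eta]$. On this interval let $\pi(t)=\eta(k-\tau_k)$ be the time at which the applied gradient was read. The schedule enters through
$$\Psi_e(s)=\frac1\varepsilon\int_0^\infty\big\langle g_e(t-s)-g_e(\pi(t)-s),\ g_e(t-s)\big\rangle\,dt. \tag{1}$$

Write $X_n=x_{n/\eta}$ for the iterate at integer time $n$. For a local minimum $z$, let $B_z$ be the closed ball of a small fixed radius $r$ about $z$. Under Assumptions 1–3 there are $r,\theta_0,C>0$, depending only on $f$, such that the next two theorems hold whenever $\theta\le\theta_0$.

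**Theorem 1 (Escape time).** *Let $x_0\in B_a$, and let $e=(a,b,a')$ be the edge at which the sublevel component of $a$ first merges with another. Let $t_*$ be the first integer $n$ such that $X_n\in B_z$ for some $z\ne a$. Then, uniformly in $t>0$,*
$$P(t_*>t)=e^{-\Gamma(t)}+o(1)\qquad\text{for some}\qquad\Gamma(t)\approx\kappa_e\int_0^te^{\Psi_e(s)}\,ds.$$

Call the schedule *periodic* if, for some $1\le k_0\le1/(\eta\varepsilon)$, we have $\tau_{k+k_0}=\tau_k$ for all $k\ge k_0$. In that case put
$$A_e=\lim_{t\to\infty}\frac1t\int_0^te^{\Psi_e(s)}\,ds.$$

**Theorem 2 (Long-run distribution).** *Let the schedule be periodic and $x_0$ arbitrary. Let $R=\max f-\min f+2$, $N\ge e^{R/\varepsilon}$, and $p_z=N^{-1}\sum_{n<N}P(X_n\in B_z)$. Then $\sum_zp_z=1-o(1)$, and for every edge $e=(a,b,a')$,*
$$\frac{p_{a'}}{p_a}\approx\frac{A_e}{A_{\bar e}}\sqrt{\frac{\det\nabla^2f(a)}{\det\nabla^2f(a')}}\;e^{(f(a)-f(a'))/\varepsilon}.$$

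Since the edges form a spanning tree, these relations determine every $p_z$.

**Proposition 3.** *Write $g=g_e$, and let $s\ge1/\varepsilon$.*

*(a) Suppose that $W$ workers start at $x_0$, that each reads the new iterate immediately after reporting, and that every gradient is applied. If $t^i_0<t^i_1<\cdots$ are the reading times of worker $i$, then*
$$\Psi_e(s)=\frac1{\sigma^2}\sum_{i=1}^W\sum_{l\ge0}\big|g(t^i_{l+1}-s)-g(t^i_l-s)\big|^2+O(\theta^2/\varepsilon).$$

*(b) For any schedule, let $\tau(t)=\tau_k$ during step $k$. Then*
$$\Psi_e(s)=\frac1{\sigma^2}\int_0^\infty\tau(t)\,\frac d{dt}|g(t-s)|^2\,dt+O\big((\theta+\eta T)^2/\varepsilon\big).$$

*(c) Every periodic schedule has $A_e\ge1$.*

**Remark 2.1.** Let $\sigma$ be fixed and $\nu=0$, so that the total noise is isotropic Gaussian. Then $\delta\to0$ when $W=o(\eta^{-1/2}\log^{-3/2}(1/\eta))$, and both theorems are asymptotically exact. When $\eta W$ is a small constant, $\varepsilon\Psi_e$ can be of order $\theta$, while the error $\varepsilon\delta$ is $O(\theta^2\log^2\theta)+o(1)$. For fixed $\nu>0$, the sampling noise adds only $o(1)$ to $\delta$ in the Langevin regime $\eta=o(\varepsilon^2/\log^3(1/\varepsilon))$ with bounded $W$.

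**Remark 2.2.** The constants $r,\theta_0,C$ come from bounds on derivatives of $f$, from its Hessians at critical points, and from the geometry of its flow lines and level sets. They can therefore be taken the same in a small $C^4$ neighborhood of $f$. The $o(1)$ terms may depend on $f$.

## 3. Preliminaries

Consider the diffusion
$$dY=-\nabla f(Y)\,dt+\sqrt{2\varepsilon}\,d\beta, \tag{2}$$
where $\beta$ is a Brownian motion. It is reversible for $\mu=\mathcal Z^{-1}e^{-f/\varepsilon}dx$. Let $Q_\mu$ be its stationary law.

For each edge $(a,b,a')$ we fix an open set $U$ with the following properties. It contains $a$ and the flow line from $b$ to $a$. Its closure avoids $a'$ and the other flow line. Its boundary contains no local minimum, and
$$f(x)\ge f(b)+c|x-b|^2\qquad(x\in\partial U). \tag{3}$$
To construct it, take a small smooth function $\chi\ge0$ comparable to $|x-b|^2$. Let $U$ be the component of $a$ in $\{f-\chi<f(b)\}$. For $0\le u\le1$, the only critical point of $f-u\chi$ at level $f(b)$ is the nondegenerate point $b$, so no components merge during this deformation. For the reversed edge we use the complement of $\overline U$.

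Choose $r_0$ so small that $f$ is strongly convex on the balls $B(z,4r_0)$ about the minima, and that these balls are disjoint and avoid every $\partial U$. We also require that a line descending from a pass meets only the ball of its endpoint, and that $f<f(\varphi(0))$ on that ball. Put $\mu_z=\mu(B(z,r_0))$. By Laplace's method,
$$\mu_z=(1+o(1))\,\mathcal Z^{-1}(2\pi\varepsilon)^{d/2}\,(\det\nabla^2f(z))^{-1/2}e^{-f(z)/\varepsilon}. \tag{4}$$

**Lemma 4** (Helffer and Sjöstrand, 1985). *There is $c>0$, depending only on the Hessians at the critical points, such that for small $\varepsilon$ the number of eigenvalues of $-\varepsilon\Delta+\nabla f\cdot\nabla$ in $[0,c]$ equals the number of local minima.*

**Lemma 5** (Lu and Nolen, 2015, Proposition 1.8; Bovier et al., 2004, Theorem 3.1). *Split the balls $B_z$ into those inside $U$ and those outside. Under $Q_\mu$, the mean number of passages per unit time from the first group to the second equals the capacity $\Phi$ between the groups. Moreover $\Phi=(1+o(1))\kappa_e\mu_a$.*

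The two results in Lemma 5 are stated in $\mathbb R^d$, and their proofs apply unchanged on the torus. The capacity is the same for $e$ and $\bar e$.

**Lemma 6** (Lipschitz shadowing; Pilyugin, 1999). *A hyperbolic fixed point of a diffeomorphism has a neighborhood in which, for small $\rho$, every pseudo-orbit with one-step errors at most $\rho$ stays within $C\rho$ of a true orbit.*

## 4. Proof of the Main Theorems

### 4.1 Notation

Fix an edge $e=(a,b,a')$ and drop it from the notation. Let $\Lambda=\lceil R_1/\varepsilon\rceil$. The constants are chosen in the order $r_0$, $r\ll r_0$, $R_1\ge1$, $\theta_0$, and $\varepsilon$ is taken small last. A quantity is *negligible* if it is $O(e^{-R/\varepsilon})$.

Put $G_t=\nabla f(X_t)$ and $\Xi_t=\eta\sum_{(k+1)\eta\le t}\xi_k$. Interpolate the iterates by
$$dX=-G_{\pi(t)}\,dt+\sqrt{2\varepsilon}\,d\beta-d\Xi,$$
so that $X_{k\eta}=x_k$. Let $\mathcal F_t$ be the filtration of $\beta$ and $\Xi$. The definition of $W$ gives, for every $u$,
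$$\operatorname{Leb}\{t:\pi(t)<u\le t\}\le\theta. \tag{5}$$
By Fubini's theorem, $\int|h(t)-h(\pi(t))|\,dt\le\theta\int|h'|$ for every smooth $h$. Since $g$ and its derivatives decay exponentially,
$$|\Psi|+|\Psi'|\le C\theta/\varepsilon. \tag{6}$$
Also $\delta\le C\theta/\varepsilon$.

We say that $X$ *visits* a ball $B_z$ if it lies there at an integer time. A *crossing* is the interval between two consecutive visits, the first to a ball inside $U$ and the second to a ball outside. Its *phase* is the first time in it at which $f(X)\ge f(\varphi(0))$. For $Y$ we use the same definitions with visits at all real times. Let $\mathcal C_j$ be the event that $X$ has a crossing with phase in $[j,j+1)$. There is at most one such crossing.

### 4.2 Sketch of the Proof

We first remove from $X$ a correction of size $\theta$. What remains is the diffusion (2) with a small additional drift, which a change of measure removes. Under the new measure a crossing follows a time shift of $\varphi$, because the reversed path is an ordinary descent from $b$. On such paths the likelihood ratio is close to $e^{\Psi(s)}$, where $s$ is the phase. The phases of the diffusion are uniformly distributed, and this gives the probability of $\mathcal C_j$.

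Theorem 1 follows by summing over $j$. Theorem 2 follows because crossings in the two directions alternate.

### 4.3 Comparison Lemma

Fix an integer $t_0$, condition on $\mathcal F_{t_0}$, and consider the window $[t_0,t_0+8\Lambda]$. Define
$$dm=(G_t-G_{\pi(t)}-m)\,dt-d\Xi,\qquad m_{t_0}=0,\qquad v=m+\nabla f(X-m)-\nabla f(X).$$
Then $|v|\le2|m|$ and
$$d(X-m)=\big(-\nabla f(X-m)+v\big)dt+\sqrt{2\varepsilon}\,d\beta. \tag{7}$$

**Lemma 7.** *There is $C_1$ such that the event $\mathcal E=\{\sup|m|^2+\int|m|^2<C_1\theta^2\}$, with both terms taken over the window, has probability at least $1-e^{-2R/\varepsilon}$.*

Set $v$ to zero once $\int|m|^2$ reaches $C_1\theta^2$. Let $Y$ solve equation (7) with this stopped drift, starting from $X_{t_0}$. On $\mathcal E$ we have $Y=X-m$, and so $|X-Y|\le C\theta\le r/2$. By Girsanov's theorem there is a measure $Q$ under which $Y$ solves (2) with a Brownian motion $\beta^Q$, and
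$$\log\frac{dP}{dQ}=\frac1{\sqrt{2\varepsilon}}\int\langle v,d\beta^Q\rangle-\frac1{4\varepsilon}\int|v|^2dt. \tag{8}$$
Under either measure, (8) is $O(\theta^2/\varepsilon)$ plus a martingale with quadratic variation $O(\theta^2/\varepsilon)$. Its absolute value therefore exceeds $C\theta/\varepsilon$ with probability at most $e^{-2R/\varepsilon}$. Hence, for every event $\mathcal A$,
$$P(\mathcal A)\le e^{C\theta/\varepsilon}Q(\mathcal A)+e^{-2R/\varepsilon}, \tag{9}$$
and the same holds with $P$ and $Q$ exchanged. In particular $Q(\mathcal E^c)$ is negligible.

### 4.4 Crossing a Saddle Point

The next two lemmas concern only the diffusion (2).

**Lemma 8.** *There is $c_0>0$, independent of $r$, such that the following hold.*

*(a) Let $Y_0\in B(z,r_0)$. With probability at least $1-e^{-c_0/\varepsilon}$, $Y$ stays in $B(z,2r_0)$ until time $8\Lambda$. For $\Lambda/2\le t\le8\Lambda$, the law of $Y_t$ is within $e^{-c_0/\varepsilon}$ of $\mu(\cdot\mid B(z,r_0))$ in total variation.*

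*(b) Let $Y_0=y\in B_z$. The density $h$ of $Y_1$ with respect to $\mu$ satisfies*
$$h(y')\le C\mu_z^{-1}\exp\big((r^2-|y-y'|^2/8)/\varepsilon\big).$$

*(c) Let $R_1$ be large. From any starting point, with probability at least $1-e^{-2R/\varepsilon}$, $Y$ is within $r/2$ of a local minimum at some integer time in $[0,\Lambda]$.*

**Lemma 9.** *There are $C,\rho_1>0$, independent of $r$, with the following property. Let $I$ be an interval of length at most $8\Lambda$, let $\log(1/\varepsilon)\le K\le\rho_1^2/\varepsilon$, and put $\rho=\sqrt{\varepsilon K}$. Under $Q_\mu$, $Y$ meets $\partial U$ during $I$ with probability at most $\varepsilon^{-C}\Phi$. Outside an event of probability $\Phi e^{-K}$, if it does so, there is $t_c\in I$ such that:*

- *$|Y_{t_c}-b|\le C\rho$;*
- *within $I$, each of the two paths $u\mapsto Y_{t_c\pm u}$, $u\ge0$, stays within $C\rho$ of a gradient flow solution on one of the two lines descending from $b$.*

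The main estimate is the following.

**Proposition 10.** *Let $t_0,j$ be integers with $j-5\Lambda\le t_0\le j-4\Lambda$. Conditionally on $\mathcal F_{t_0}$:*

*(i) If $X_{t_0}\in B_a$, then $P(\mathcal C_j)\approx\kappa\int_j^{j+1}e^{\Psi}$. This remains true if we also require that $X$ visit no other ball between $t_0$ and the start of that crossing.*

*(ii) If $X_{t_0}\in B_z$ with $z\ne a$, then $P(\mathcal C_j)\le e^{-c/\varepsilon}\Phi/\mu_z$.*

*(iii) If $X_{t_0}\in B_z$, then with probability $1-o(1)$, $X$ visits no other ball in the window and lies in $B_z$ at all integer times in $[t_0+\Lambda,t_0+8\Lambda]$.*

*(iv) From any state, $X$ visits a ball during $[t_0,t_0+\Lambda]$, except with negligible probability.*

### 4.5 Proof of Theorems 1 and 2

For $j\ge5\Lambda$, let $t_0(j)$ be the time of the first visit to a ball at or after $j-5\Lambda$. By (iv), $t_0(j)\le j-4\Lambda$ except with negligible probability. We apply Proposition 10 on each event $\{t_0(j)=n\}$.

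**Proof of Theorem 1.** Here $a$ is the only minimum in $U$, so the first crossing ends at $t_*$. Let $S_*$ be its phase and $F(j)=P(S_*\ge j)$. By (iii), $F(5\Lambda)=1-o(1)$.

Let $E_j=\{t_0(j)\le j-4\Lambda,\ t_0(j)<t_*\}$. Up to a negligible event, $\{S_*\ge j\}\subset E_j$. By (iii), $P(S_*\ge j\mid E_j)=1-o(1)$. Part (i) now gives
$$F(j)-F(j+1)=\gamma_jF(j)+O(e^{-R/\varepsilon}),\qquad\gamma_j\approx\kappa\int_j^{j+1}e^{\Psi}.$$
By (6), $\gamma_j\le e^{-c/\varepsilon}$. Hence, for $5\Lambda\le n\le e^{(R-1)/\varepsilon}$,
$$F(n)=\exp\Big(-(1+o(1))\sum_{5\Lambda\le j<n}\gamma_j\Big)+o(1).$$
At the upper end of this range the sum tends to infinity, so larger $n$ follow by monotonicity. By (iv) and a union bound, $0\le t_*-S_*\le\Lambda+1$ with probability $1-o(1)$. Any $O(\Lambda)$ terms $\gamma_j$ sum to $o(1)$, and the theorem follows. ∎

**Proof of Theorem 2.** Let $p_z(n)=P(X_n\in B_z)$, and let $q_z(j)$ be the probability that $t_0(j)\le j-4\Lambda$ and $X_{t_0(j)}\in B_z$. By (iii),
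$$p_z(j-5\Lambda)\le q_z(j)\le(1+o(1))\,p_z(j),$$
$$p_z(n)\le(1+o(1))\,p_z(n')\qquad\text{for }\Lambda\le n'-n\le20\Lambda.$$
With (iv), the first line gives $\sum_zp_z=1-o(1)$.

Cut $[20\Lambda,N]$ into blocks of a common length in $[\Lambda,2\Lambda]$, each made of whole periods. The mean of $e^\Psi$ over a block is $(1+o(1))A_e$. By the two displayed lines, and up to factors $1+o(1)$, every value of $q_a$ on a block lies between the means of $p_a(\cdot)$ over that block shifted by $-10\Lambda$ and by $10\Lambda$. Therefore
$$\frac\kappa N\sum_{5\Lambda\le j<N}q_a(j)\int_j^{j+1}e^\Psi=(1+o(1))\,\kappa A_ep_a+O(e^{-R/\varepsilon}),$$
where the last term accounts for the two ends.

Put $y_z=p_z/\mu_z$ and $y_*=\max_zy_z$. Then $y_*\ge1/2$, so negligible terms are $O(e^{-c/\varepsilon})\Phi y_*$. Parts (i) and (ii) give
$$\frac1N\sum_{j<N}P(\mathcal C_j)=\Phi\big(\tilde A_e\,y_a+O(e^{-c/\varepsilon})\,y_*\big),\qquad\tilde A_e\approx A_e.$$
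The same holds for $\bar e$. Crossings in the two directions alternate, so their numbers differ by at most one. Thus
$$\tilde A_e\,y_a=\tilde A_{\bar e}\,y_{a'}+O(e^{-c/\varepsilon})\,y_*. \tag{10}$$
By (6), $|\log\tilde A_e|\le C\theta/\varepsilon$. Start at a minimum where $y_z=y_*$ and apply (10) along the tree. For small $\theta_0$ this gives $y_z\ge e^{-C\theta/\varepsilon}y_*$ for all $z$. The error in (10) is then $o(1)$ relative to the main terms, so $y_{a'}/y_a\approx A_e/A_{\bar e}$. Formula (4) completes the proof. ∎

## 5. Examples

**Proof of Proposition 3.** Write $g_t=g(t-s)$. Since $s\ge1/\varepsilon$, boundary terms at time zero are exponentially small.

(a) We use
$$\langle g_t-g_{\pi(t)},g_t\rangle=\tfrac12|g_t-g_{\pi(t)}|^2+\tfrac12\big(|g_t|^2-|g_{\pi(t)}|^2\big).$$
Each iterate after $x_0$ is used exactly once. So the integral of the last term is the error of the trapezoidal rule, which is $O(\eta^2)$. In the first term, replacing $t$ by the end of its step costs $O(\eta\theta)$, by (5). Grouping the steps by worker and using $\eta/(2\varepsilon)=\sigma^{-2}$ gives the formula.

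(b) Taylor's formula gives
$$\varepsilon\Psi=\int(t-\pi(t))\langle g_t',g_t\rangle\,dt+O(\eta^2(T+1)^2).$$
During step $k$ we have $t-\pi(t)=\eta\tau_k+(t-k\eta)$. The second summand contributes $O(\eta^2)$, because $\int\langle g',g\rangle=0$.

(c) For every $D$,
$$\int\langle g(u)-g(u-D),g(u)\rangle\,du=\tfrac12\int|g(u)-g(u-D)|^2du\ge0.$$
So the time average of $\Psi$ is nonnegative, and Jensen's inequality applies. ∎

Now consider two periodic schedules, with integer parameters $n$ and $D$. Both have $W\le n+1$.

- **Stragglers.** Once every $D$ time units, $n$ slow workers report one after another. One fast worker supplies all the other steps.
- **Varying delay.** The delay $\tau_k$ is $n$ when $\lfloor k\eta/D\rfloor$ is odd, and $0$ otherwise. Here $T=n$.

Let $\sigma$ be fixed and $\nu=0$. Proposition 3 gives $\Psi_e=nV_e/\sigma^2+O(n^2\eta)$, where, respectively,
$$V_e(s)=\sum_{l\in\mathbb Z}\big|g_e((l+1)D-s)-g_e(lD-s)\big|^2,$$
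$$V_e(s)=\sum_{l\in\mathbb Z}\big(|g_e(2lD-s)|^2-|g_e((2l-1)D-s)|^2\big).$$
In the first case we used that the fast worker has quadratic variation $O(n\eta)$, and that the reading times of the slow workers differ by at most $n\eta$.

**Corollary 11.** *Let $f$ have exactly two local minima $a,a'$, with $f(a)=f(a')$. Suppose that the wall of $a$ is steeper: $\max|g_e|>\max|g_{\bar e}|$. For either schedule and a large fixed $D$, the following hold as $\eta\to0$.*

1. *If $n=1$, then*
$$\frac{p_{a'}}{p_a}\to\sqrt{\frac{\det\nabla^2f(a)}{\det\nabla^2f(a')}}\cdot\frac{\int_0^{2D}e^{V_e/\sigma^2}}{\int_0^{2D}e^{V_{\bar e}/\sigma^2}}.$$
*The second factor is absent without delays, and it tends to infinity as $\sigma\to0$.*

2. *If $n\to\infty$, however slowly, and $n\eta\to0$, then $p_{a'}\to1$.*

3. *For every small $\alpha>0$ there is a perturbation $\tilde f$ of $f$ with the same two minima and $\tilde f(a')>\tilde f(a)$, on which $p_a\to1$ without delays, while $p_{a'}\to1$ for $n=\lfloor\alpha/\eta\rfloor$.*

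**Proof.** As $D\to\infty$, $\max V_e$ tends to $2\max|g_e|^2$ for the first schedule and to $\max|g_e|^2$ for the second. Fix $D$ such that $\gamma=\max V_e-\max V_{\bar e}>0$. Both functions are periodic and Lipschitz, so
$$\log\frac{\int_0^{2D}e^{nV_e/\sigma^2}}{\int_0^{2D}e^{nV_{\bar e}/\sigma^2}}=\frac{n\gamma}{\sigma^2}+O\big(\log(2+n/\sigma^2)\big).$$
Part 1 follows from Theorem 2. In part 2 we have $\delta=o(n)$, so $\log(p_{a'}/p_a)=n\gamma/\sigma^2+o(n)$.

For part 3, let $\tilde f=f+\frac{\alpha\gamma}4\chi$, where $\chi$ is smooth, equals one near $a'$, and vanishes near the other critical points. The corresponding $\tilde\gamma$ tends to $\gamma$ as $\alpha\to0$. By Theorem 2 and Remark 2.2,
$$\varepsilon\log\frac{p_{a'}}{p_a}=-\frac{\alpha\gamma}4+\frac{\alpha\tilde\gamma}2+O(\alpha^2\log^2\alpha)+o(1).$$
This is bounded below by a positive constant when $\alpha$ is small. Without delays the limit is $-\alpha\gamma/4$. ∎

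## 6. Discussion

The delay bound $T$ alone does not determine the long-run behavior. Take fixed $\sigma$, $\nu=0$ and $T=o(\eta^{-1/2}\log^{-3/2}(1/\eta))$. By Proposition 3(b), a constant delay $T$ gives $\Psi=o(1)$, and the algorithm has the same escape rates and weights as sequential SGD. A delay that alternates slowly between $0$ and $T$ multiplies the escape rate by a factor exponential in $T$. So discarding very stale gradients does not in general remove the bias, while applying gradients with a constant lag does.

The results have limits. The dimension and the objective are fixed, and the time scales are exponential in $1/\varepsilon$. The delays may not depend on the noise. Sampling noise comparable to the perturbation is not covered unless it is itself isotropic Gaussian. For a constant delay beyond $\eta^{-1/2}$, $\Psi$ is smaller than our error term, so the theorems bound the effect without determining it.

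## 7. Conclusion

Perturbed ASGD obeys an Eyring–Kramers law in which the schedule enters through the single function (1). For periodic schedules, the same function gives the long-run weights of all the local minima. Schedules that are harmless for reaching stationary points can still decide which minimum is selected, and reducing the learning rate does not remove the effect.

## Appendix A. Proof of Lemma 7

Here "with high probability" means outside an event of probability $e^{-3R/\varepsilon}$. Since $\eta\nu^2\le2\varepsilon\theta^2$, Itô's formula gives
$$dG=\nabla^2f(X_{t-})\big(-G_{\pi(t)}dt+\sqrt{2\varepsilon}\,d\beta-d\Xi\big)+dV, \tag{11}$$
where $V$ has variation at most $C\varepsilon$ on each unit interval.

We use the following consequence of the exponential martingale inequality and Azuma's inequality. Integrate a bounded predictable process over an interval of length $\ell\ge1$. Against $\sqrt{2\varepsilon}\beta$, the running maximum has Gaussian tails with variance $C\varepsilon\ell$. Against $\Xi$, it has Gaussian tails with variance $C\theta^2\varepsilon\ell$.

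For integers $n$ in the window, put
$$\bar G_n=\sup_{[n,n+1]}|G|,\qquad D_n=\int_n^{n+1}1_{\{\pi(u)<n\}}|G_{\pi(u)}|\,du.$$
By (5) and Cauchy–Schwarz, $D_n^2\le\theta\int_n^{n+1}1_{\{\pi(u)<n\}}|G_{\pi(u)}|^2du$. By (5) again, the gradients read in one unit interval and applied after it have total weight at most $\theta$. The same holds for those read before $t_0$. Hence
$$\sum D_n^2\le\theta^2\Big(C+\sum\bar G_n^2\Big). \tag{12}$$

For $t\in[n,n+1]$, write
$$m_t=\alpha_n(t)+\sum_{t_0\le i<n}e^{i+1-t}\alpha_i(i+1),\qquad\alpha_n(t)=\int_n^te^{u-t}\big[(G_u-G_{\pi(u)})\,du-d\Xi_u\big].$$
Replacing $\pi(u)$ by $\pi(u)\vee n$ changes $\alpha_n(t)$ by at most $\theta\bar G_n+D_n$. After this replacement, Fubini's theorem turns the $du$ integral into $\int_n^tw\,dG$. The weight $w$ is deterministic, and $0\le w\le\theta$ by (5). Using (11) and $\int_n^{n+1}|G_{\pi(u)}|du\le\bar G_n+D_n$, we obtain
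$$|\alpha_n(t)|\le C\big(\theta\bar G_n+D_n+\theta\sqrt\varepsilon\,\omega_n(t)\big),\qquad E\big[e^{\omega_n(t)^2}\mid\mathcal F_n\big]\le C. \tag{13}$$

With high probability, $\omega_n(t)\le C/\sqrt\varepsilon$ on a grid of mesh at most $\varepsilon$ containing the integers. Since $\bar G_n\le C$ and $D_n\le C\theta$, this gives $|m|\le C\theta$ on the grid. Between grid points, $m$ moves by at most $C\varepsilon$ plus the oscillation of $\Xi$, which is $O(\theta)$ with high probability. So $\sup|m|\le C\theta$.

By Jensen's inequality, $\frac12\int_n^{n+1}\omega_n(t)^2dt+\frac12\omega_n(n+1)^2$ has a bounded conditional exponential moment. There are $O(1/\varepsilon)$ such terms, so their sum is at most $C/\varepsilon$ with high probability. Young's convolution inequality, (12) and (13) give
$$\int|m|^2\le C\theta^2\Big(1+\sum\bar G_n^2\Big). \tag{14}$$

It remains to bound $\sum\bar G_n^2$. Apply Itô's formula to $f(X-m)$, using (7). The boundary and second order terms are $O(1)$, because $f$ is bounded and $\varepsilon\Lambda\le C$. With high probability the martingale term is at most $C+\frac14\int|\nabla f(X-m)|^2$. It follows that $\int|\nabla f(X-m)|^2\le C+C\int|m|^2$, and so $\int|G|^2\le C+C\int|m|^2$.

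Since $\|\nabla^2f\|\le1/4$,
$$\bar G_n\le\int_n^{n+1}|G|+\tfrac14(\bar G_n+D_n)+C\sqrt\varepsilon\,\omega_n',$$
where $\omega_n'$ satisfies the moment bound in (13). With (12), and for small $\theta_0$, this gives $\sum\bar G_n^2\le C+C\int|m|^2$ with high probability. Substitution in (14) proves the lemma. ∎

## Appendix B. Proofs of Lemmas 8 and 9

**Proof of Lemma 8.** (a) For small $c$, strong convexity shows that the generator applied to $\exp(c|y-z|^2/\varepsilon)$ is bounded above by a constant on $B(z,2r_0)$. Optional stopping gives the exit bound. Until it exits, $Y$ agrees with the diffusion for a strongly convex extension of $f$ to $\mathbb R^d$. At time $t\ge1$, that diffusion is within $C\varepsilon^{-1/2}e^{-ct}$ of its Gibbs measure in total variation. This measure gives mass at most $e^{-c/\varepsilon}$ to the complement of $B(z,r_0)$.

(b) By Girsanov's theorem and Itô's formula, the law of $Y$ on $[0,1]$ has density
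$$\exp\Big(\frac{f(Y_0)-f(Y_1)}{2\varepsilon}+\int_0^1\Big(\frac{\Delta f}2-\frac{|\nabla f|^2}{4\varepsilon}\Big)dt\Big)$$
with respect to the law of $y+\sqrt{2\varepsilon}\beta$. Therefore
$$h(y')\le C\mathcal Z\varepsilon^{-d/2}\exp\Big(\frac{f(y)+f(y')}{2\varepsilon}-\frac{|y-y'|^2}{4\varepsilon}\Big).$$
Now use (4), $f(y)\le f(z)+r^2/8$, and $f(y')\le f(z)+(r^2+|y-y'|^2)/4$.

(c) Remove the balls $B(z,r/4)$. Each supports a cutoff function with exponentially small Rayleigh quotient. These functions and the Dirichlet ground state of the remaining domain have disjoint supports. By Lemma 4 and the min-max principle, the Dirichlet eigenvalue is at least $c$. The density at time one is at most $e^{C/\varepsilon}$, so $Y$ avoids these balls until time $t$ with probability at most $e^{C/\varepsilon-ct}$.

After each entrance, $Y$ stays in $B(z,r/2)$ for one time unit with probability at least $1-e^{-cr^2/\varepsilon}$, as in (a). A bounded number of attempts, each of duration $O(1/\varepsilon)$, proves the claim. ∎

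**Proof of Lemma 9.** Take a grid of mesh $\varepsilon^4$ in $I$. Outside an event of probability $e^{-c/\varepsilon^2}$, $Y$ moves by at most $\varepsilon$ between grid points. By (3), meeting $\partial U$ then implies that at some grid time
$$f(Y_t)\ge f(b)+c|Y_t-b|^2-C\varepsilon.$$
At a fixed time this has probability at most $C\mathcal Z^{-1}e^{-f(b)/\varepsilon}\le C\varepsilon^{-d/2}\Phi$, which proves the first claim. Requiring also $|Y_t-b|>C'\rho$ multiplies the bound by $e^{-cC'^2K}$.

By reversibility, given $Y_t$, both the forward and the backward path solve (2). The conditional probability that either driving noise oscillates by more than $C'\rho$ on some unit interval is at most $C\Lambda e^{-cC'^2K}$. Since $K\ge\log(1/\varepsilon)$, a large $C'$ makes the total exceptional probability, summed over the grid, at most $\Phi e^{-K}$.

Otherwise each of the two paths, sampled at unit times, is a pseudo-orbit of the time-one map of the gradient flow. It has errors $O(\rho)$ and starts within $C'\rho$ of $b$. Extend it to negative times by the constant $b$. While it stays in a small fixed neighborhood of $b$, Lemma 6 provides a true orbit within $C\rho$. That orbit stays near $b$ at all negative times, so it lies on the unstable manifold. If it is $b$ itself, we replace it by a sufficiently late shift of either flow line.

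After leaving the neighborhood, the orbit reaches a strongly convex ball in bounded time, by Assumption 1. The error grows by a bounded factor during this time and stays $O(\rho)$ afterwards, by contraction. ∎

## Appendix C. Proof of Proposition 10

Parts (iii) and (iv) follow from Lemma 8(a), Lemma 8(c) and (9), since $|X-Y|\le r/2$ on $\mathcal E$.

Put $t_-=j-3\Lambda$ and $t_+=j+3\Lambda$. By Lemmas 7 and 8(c) we may discard events that are negligible under both $P$ and $Q$, and assume two things. First, $\mathcal E$ holds. Second, every interval $[n,n+\Lambda]$ in the window contains an integer time at which $Y$ is within $r/2$ of a minimum. At such a time $X$ and $Y$ lie in the same ball.

Let $\mathcal A$ be the event that $X$ or $Y$ has a crossing with phase in $[j-1,j+2]$. Such a crossing lies in $[j-2\Lambda,j+2\Lambda]$. So $\mathcal A$ is contained in the event $\mathcal K$ that, during this interval, $Y$ is within $2r$ of a minimum inside $U$ and later within $2r$ of a minimum outside.

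### C.1 Reduction to the Stationary Diffusion

Decrease $\rho_1$ so that $C\rho_1\le r_0/2$ in Lemma 9, and take $r^2\ll\min(c_0,\rho_1^2,r_0^2)$. Suppose that $\mathcal K$ and the conclusion of Lemma 9 hold. Then the backward path follows the line to $a$, the forward path follows the line to $a'$, and $|t_c-j|\le2\Lambda$. Thus, for some $s$,
$$|Y_t-\varphi(t-s)|\le C\rho\qquad(t\in I,\ t\le t_c). \tag{15}$$
In particular $Y_t\in B(a,r_0)$ for all $t\in I$ with $t\le t_-$.

Let $X_{t_0}\in B_z$. Apply this with $I=[t_0+1,t_+]$ and $\rho=\rho_1$, and bound the density at time $t_0+1$ by Lemma 8(b). We obtain
$$Q\big(\mathcal K,\ Y\text{ leaves }B(a,r_0)\text{ during }[t_0+1,t_-]\big)\le e^{-c/\varepsilon}\Phi/\mu_z. \tag{16}$$
If $z\ne a$, that density is at most $e^{-c/\varepsilon}/\mu_z$ on $B(a,r_0)$. Since $Q_\mu(\mathcal K)\le\varepsilon^{-C}\Phi$, we get $Q(\mathcal K)\le e^{-c/\varepsilon}\Phi/\mu_z$. Now (9) proves (ii).

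From here on, $z=a$. By reversibility, the density of $Y_{t_-}$ at $y$ is the mean of $h(Y_u)$ for the diffusion started at $y$, where $u=t_--t_0-1$. By Lemma 8(a,b), it equals $(1+o(1))/\mu_a$ on $B(a,r_0)$. With (16) and its stationary counterpart, every event $\mathcal B\subset\mathcal K$ determined by $Y$ on $[t_-,t_+]$ satisfies
$$Q(\mathcal B)=(1+o(1))\,Q_\mu(\mathcal B)/\mu_a+O(\kappa e^{-c/\varepsilon}). \tag{17}$$

When $Y$ has exactly one crossing in $[t_-,t_+]$, let $S'$ be its phase. Under $Q_\mu$ the phases form a stationary point process of intensity $\Phi$. By Lemma 9, two crossings in $[t_-,t_+]$ have probability at most $\Phi e^{-c/\varepsilon}$. Moreover, $n\ge C$ phases in $[j-1,j+2]$ have probability at most $e^{-cn/\varepsilon}$, because the drift is bounded and $Y$ covers a fixed distance between phases. So for every bounded $u\ge0$ supported in $[j-1,j+2]$,
$$E_Q\,u(S')=(1+o(1))\,\kappa\int u+O(\kappa e^{-c/\varepsilon})\sup u, \tag{18}$$
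where $u(S')=0$ if $S'$ is undefined.

### C.2 The Likelihood Ratio Along a Crossing

Let $\ell=\lceil C\log(1/\theta)\rceil$, with $C$ so large that $\varphi(\pm(\ell-3))$ are within $\theta$ of the endpoints of $\varphi$. Put
$$K_0=C_0\big(\log(1/\varepsilon)+\theta^2\ell^2/\varepsilon\big),\qquad K_1=c_1/\varepsilon,$$
with $C_0$ large and $c_1$ small. For small $\theta_0$ we have $K_0<K_1$. Let $K\in[K_0,K_1]$ and $\rho=\sqrt{\varepsilon K}$. Note that $\rho\ge\theta$.

**Claim.** *On $\mathcal A$, outside an event of $Q$-probability $C\kappa e^{-K}$, the following hold. Each of $X$ and $Y$ has exactly one crossing in $[t_-,t_+]$. Between $t_0$ and the start of its crossing, $X$ visits only $B_a$. The two phases $S,S'$ satisfy*
$$|S-S'|\le C\rho,\qquad\Big|\log\frac{dP}{dQ}-\Psi(S')\Big|\le\operatorname{err}(K):=\frac{C\theta\rho\ell}\varepsilon. \tag{19}$$

*The shape of the path.* By Lemma 9, (16) and (17), we may assume that the conclusion of Lemma 9 holds on $I=[t_-,t_+]$, and that $Y\in B(a,r_0)$ on $[t_0+1,t_-]$. In the first and last $\Lambda$ time units of $I$ both processes visit a ball, and these balls must be $B_a$ and $B_{a'}$. This gives the assertions about crossings and visits.

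Since $|X-Y|\le C\theta$, (15) also holds for $X$. The function $f(\varphi)$ is increasing, with positive derivative at zero. Hence $S$ and $S'$ both equal $s+O(\rho)$. We round $s\in[j-2,j+3]$ to a grid of mesh $\varepsilon$, which preserves these bounds.

Set $t_1=j-\ell$ and $t_2=\min(\lfloor t_c\rfloor,j+\ell)$, and write $g_t=g(t-s)$. Then
$$|Y_{t_1}-a|+|Y_{t_2}-b|\le C\rho,\qquad|g_t|\le C\rho\ \text{ for }t\notin(t_1,t_2). \tag{20}$$
There are $O(\ell/\varepsilon)$ possible pairs $(s,t_2)$. We treat each pair as deterministic and take a union bound.

*Reversing the drift.* Let $Q^+$ be the measure under which $\beta^+$ is a Brownian motion, where
$$\sqrt{2\varepsilon}\,d\beta^Q=\sqrt{2\varepsilon}\,d\beta^++2\nabla f(Y)1_{[t_1,t_2]}\,dt.$$
By Girsanov's theorem and Itô's formula,
$$\frac{dQ}{dQ^+}=\exp\Big(-\frac{f(Y_{t_2})-f(Y_{t_1})}\varepsilon+\int_{t_1}^{t_2}\Delta f(Y)\,dt\Big).$$
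On (20) this is at most $\kappa e^{CK}$. We may therefore discard any event of $Q^+$-probability $e^{-C'K}$ with $C'$ large.

In particular, each of the three $Q^+$-martingale terms below may be bounded by $C\sqrt K$ times its Gaussian scale. The density processes are continuous, so the conditional laws of the $\xi_k$ are unchanged, and the martingale bounds of Appendix A remain valid.

Substituting for $\beta^Q$ in (8) gives
$$\varepsilon\log\frac{dP}{dQ}=\int_{t_1}^{t_2}\langle v,\nabla f(Y)\rangle\,dt+\sqrt{\frac\varepsilon2}\int\langle v,d\beta^+\rangle+O(\theta^2). \tag{21}$$
The martingale has scale $\theta\sqrt\varepsilon$, so it is $O(\theta\rho)$.

*The main term.* The remaining integrals are over $[t_1,t_2]$. There,
$$\nabla f(Y)=g_t+O(\rho),\qquad v=m-\nabla^2f(\varphi(t-s))\,m+O(\theta\rho),\qquad g_t'=\nabla^2f(\varphi(t-s))\,g_t.$$
So the first term in (21) equals $\int\langle m,g_t-g_t'\rangle\,dt+O(\theta\rho\ell)$. Integrate by parts, using (20) and the equation for $m$. This term becomes
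$$\int\langle G_t-G_{\pi(t)},g_t\rangle\,dt-\int\langle g_t,d\Xi\rangle+O(\theta\rho\ell).$$
The martingale again has scale $\theta\sqrt{\varepsilon\ell}$, and it is absorbed in the error.

Put $d_t=G_t-g_t$. It is $O(\rho)$ on $[t_-,t_2]$, and by Assumption 3 this interval contains $\pi(t)$ for all $t\in[t_1,t_2]$. By (5) and (20),
$$\int\langle g_t-g_{\pi(t)},g_t\rangle\,dt=\varepsilon\Psi(s)+O(\theta\rho).$$

It remains to bound $\int\langle d_t-d_{\pi(t)},g_t\rangle\,dt$. Replacing $\pi(t)$ by $\pi(t)\vee t_1$ costs $O(\theta\rho)$, by (5). Fubini's theorem then gives $\int\langle w,\,dG-g_t'\,dt\rangle$, with a deterministic weight $|w|\le C\theta$. Under $Q^+$ the drift of $X$ is
$$-G_{\pi(t)}+2\nabla f(Y)-v=g_t+O\big(\rho+|g_t-g_{\pi(t)}|\big).$$
Hence, by (11),
$$dG-g_t'\,dt=O\big(\rho+|g_t-g_{\pi(t)}|\big)dt+\nabla^2f(X_{t-})\big(\sqrt{2\varepsilon}\,d\beta^+-d\Xi\big)+dV.$$
Integrated against $w$, the three terms are $O(\theta\rho\ell+\theta^2)$, $O(\theta\sqrt{\varepsilon\ell K})$ and $O(\theta\varepsilon\ell)$. Each is $O(\theta\rho\ell)$.

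So (21) equals $\varepsilon\Psi(s)+O(\theta\rho\ell)$. By (6) we may replace $s$ by $S'$, and the claim is proved.

### C.3 Summing Over the Scales

Let $\mathcal G_K\subset\mathcal A$ be the event on which the conclusions of the claim hold. Put $J=[j,j+1)$ and $u_*=\sup_Je^\Psi$. By (6),
$$e^{-C\theta/\varepsilon}\le u_*\le C\varepsilon^{-1}\int_Je^\Psi.$$
For large $C_0$ we have $2\operatorname{err}(2K)\le K/2$ for all $K\ge K_0$. Also $\operatorname{err}(K_0)\le C\delta$.

On $\mathcal C_j\cap\mathcal G_{2K}$, (6) and (19) bound $dP/dQ$ by $u_*e^{2\operatorname{err}(2K)}$. Hence
$$P(\mathcal C_j\cap\mathcal G_{2K}\setminus\mathcal G_K)\le C\kappa u_*e^{-K/2}.$$
Sum this over $K=2^iK_0$ up to the last such value below $K_1$, and bound what remains by (9). This gives
$$P(\mathcal C_j\setminus\mathcal G_{K_0})\le C\kappa u_*e^{-K_0/2}=o\Big(\kappa\int_Je^\Psi\Big).$$

Now let $\rho=\sqrt{\varepsilon K_0}$, and let $J^+$ and $J^-$ be $J$ enlarged and shrunk by $C\rho$ at each end. On $\mathcal G_{K_0}$, $S'\in J^-$ implies $\mathcal C_j$, and $\mathcal C_j$ implies $S'\in J^+$. By (18), (19) and the claim,
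$$e^{-C\delta}\kappa\Big(\int_{J^-}e^\Psi-o(1)\int_Je^\Psi\Big)\le P(\mathcal C_j\cap\mathcal G_{K_0})\le(1+o(1))\,e^{C\delta}\kappa\int_{J^+}e^\Psi.$$
The affine maps from $J$ to $J^\pm$ move points by $O(\rho)$. By (6), they change the integral by a factor $\exp(O(\rho+\theta\rho/\varepsilon))=e^{O(\delta)}$. This proves the first assertion of (i). The second follows because its additional requirement holds on $\mathcal G_{K_0}$. ∎

## References

J. An, J. Lu and L. Ying. Stochastic modified equations for the asynchronous stochastic gradient descent. arXiv:1805.08244, 2018.

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. What is the long-run distribution of stochastic gradient descent? A large deviations analysis. *ICML*, 2024.

W. Azizian, F. Iutzeler, J. Malick and P. Mertikopoulos. The global convergence time of stochastic gradient descent in non-convex landscapes: sharp estimates via large deviations. arXiv:2503.16398, 2025.

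M. Bornstein, J.-P. Liu, J. Li and F. Huang. Escaping from saddle points using asynchronous coordinate gradient descent. arXiv:2211.09908, 2022.

A. Bovier, M. Eckhoff, V. Gayrard and M. Klein. Metastability in reversible diffusion processes I: sharp asymptotics for capacities and exit times. *J. Eur. Math. Soc.*, 6:399–424, 2004.

S. Chaturapruek, J. Duchi and C. Ré. Asynchronous stochastic convex optimization: the noise is in the noise and SGD don't care. *NIPS*, 2015.

C. Chen, N. Ding, C. Li, Y. Zhang and L. Carin. Stochastic gradient MCMC with stale gradients. *NIPS*, 2016.

M. Dykman and I. Schwartz. Large rare fluctuations in systems with delayed dissipation. arXiv:1204.6519, 2012.

N. Giladi, M. Shpigel Nacson, E. Hoffer and D. Soudry. At stability's edge: how to adjust hyperparameters to preserve minima selection in asynchronous training of neural networks? *ICLR*, 2020.

B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV: étude du complexe de Witten. *Comm. Partial Differential Equations*, 10:245–340, 1985.

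A. Koloskova, S. Stich and M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. *NeurIPS*, 2022.

V. Kungurtsev, B. Chatterjee and D. Alistarh. Stochastic gradient Langevin with delayed gradients. arXiv:2006.07362, 2020.

X. Lian, Y. Huang, Y. Li and J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. *NIPS*, 2015.

D. Lipshutz. Exit time asymptotics for small noise stochastic delay differential equations. arXiv:1710.09771, 2018.

S. Loos and S. Klapp. Force-linearization closure for non-Markovian Langevin systems with time delay. arXiv:1705.03526, 2017.

J. Lu and J. Nolen. Reactive trajectories and the transition path process. *Probab. Theory Related Fields*, 161:195–244, 2015.

H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran and M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 27:2202–2229, 2017.

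K. Mishchenko, F. Bach, M. Even and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

S. Pilyugin. *Shadowing in Dynamical Systems*. Lecture Notes in Mathematics 1706, Springer, 1999.

R. Podgaetsky, V. Kumar, A. Pal and O. Shpielberg. Time-delayed feedback turns Arrhenius escape logarithmic. arXiv:2608.30624, 2026.

M. Raginsky, A. Rakhlin and M. Telgarsky. Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. *COLT*, 2017.

V. Smelyanskiy, M. Dykman and B. Golding. Time oscillations of escape rates in periodically driven systems. *Phys. Rev. Lett.*, 82:3193, 1999.

L. Wang, B. Shen and N. Zhao. On the convergence of perturbed distributed asynchronous stochastic gradient descent to second order stationary points in non-convex optimization. arXiv:1910.06000, 2019.
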